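# McCormick's Arc Condition and the Lipschitz Stability of Nonunique Lagrange Multipliers

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Under the reformulated McCormick condition (*REF-McCormick*) of Fazzio, Sánchez and Schuverdt, every Lagrange multiplier of a local minimizer satisfies the strong second-order necessary condition. We ask whether every multiplier also survives a perturbation of the problem. For any $C^2$ parametric nonlinear program whose parameters include the linear tilts of the objective, we characterize the Aubin property of the KKT map, assuming neither convexity nor a constraint qualification. The criterion consists of a condition on the constraints and a determinant condition, both indexed by the faces of the critical cone. When the constraints are real analytic and only tilts are allowed, the first condition is exactly *REF-McCormick* along critical directions. In that setting, *REF-McCormick* is the weakest constraint qualification under which strong second-order sufficiency implies the Aubin property. For $C^\infty$ constraints it is not sufficient, even when it holds at every feasible point.

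**Keywords:** nonlinear programming, constraint qualification, Lagrange multipliers, Aubin property.

## 1 INTRODUCTION

We study the family of problems

$$\begin{array}{rl}\text{Minimize}& f(x,u)-v^\top x\\ \text{s. t.}& c_j(x,u)=0,\quad j\in E,\\ & c_j(x,u)\le 0,\quad j\in I,\end{array}\tag{1.1}$$

in the variable $x\in\mathbb R^n$, with parameters $u\in\mathbb R^s$ and $v\in\mathbb R^n$. The set $J=E\cup I$ is finite, and all functions are $C^2$ in $z=(x,u)$. The vector $v$ is called a *tilt*. We allow $s=0$, in which case tilts are the only perturbations.

Let $\Gamma$ be the set of feasible $z$, and let $A(z)=\{j\in J:c_j(z)=0\}$. Write $G(z)$ for the matrix with columns $\nabla_xc_j(z)$, and set

$$l(z,\mu)=f(z)+\sum_{j\in J}\mu_jc_j(z),\qquad V(z,\mu)=\nabla_xf(z)+G(z)\mu .$$

A vector $\mu\in\mathbb R^J$ is *admissible* if $\mu_j\ge0$ for $j\in I$. A pair $(z,\mu)$ is *complementary* if $z\in\Gamma$, $\mu$ is admissible and $\mu_jc_j(z)=0$ for all $j$. The Karush-Kuhn-Tucker (KKT) map of (1.1) is

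$$S(u,v)=\{(x,\mu):\ ((x,u),\mu)\text{ is complementary and }V((x,u),\mu)=v\}.$$

Fix a KKT point $x^*$ for $(u,v)=(0,0)$, let $\Delta$ be its set of multipliers, and put $z^*=(x^*,0)$. Our questions are local, so we discard the inactive constraints and assume $A(z^*)=J$. With $a_j=\nabla_xc_j(z^*)$, the linearized cone and the critical cone are

$$L=\{d: a_j^\top d=0,\ j\in E;\ a_j^\top d\le0,\ j\in I\},\qquad K=\{d\in L:\nabla_xf(z^*)^\top d=0\}.$$

Let $\omega\in\mathbb R^{n+s}$ satisfy the constraints linearized in $z$ at $z^*$. A *McCormick arc* for $\omega$ is a twice differentiable arc $\alpha:[0,\delta]\to\mathbb R^{n+s}$ with $\alpha(0)=z^*$, $\alpha'(0)=\omega$ and

$$\operatorname{sign}c_j(\alpha(t))=\operatorname{sign}\nabla c_j(z^*)^\top\omega\qquad\text{for all }j\in J,\ t\in(0,\delta].$$

For $s=0$, *REF-McCormick* requires such an arc for each nonzero $d\in L$.

Fazzio, Sánchez and Schuverdt [7] introduced this condition, building on McCormick [12]. They proved that it gives the strong second-order necessary condition for every multiplier of a local minimizer. They also showed that it is strictly weaker than the relaxed constant rank condition (*rCRCQ*) of [13].

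Andreani, Haeser, da Rosa and Silveira [2] recently derived *REF-McCormick* from a rank condition weaker than the facial one of [3]. They also showed that it makes the Lagrangian quadratic form on $K$ independent of the multiplier.

These second-order conclusions use only two derivatives of the arcs, although the arcs keep constraints active exactly. This suggests a question: is there a property of the multipliers for which the exact arcs are *necessary*? We show that, for analytic constraints, Lipschitz stability is such a property.

We say that $S$ has the *Aubin property at* $\mu^*\in\Delta$ if there are $\kappa>0$ and open neighbourhoods $U$ of $(x^*,\mu^*)$ and $W$ of $(0,0)$ such that

$$\operatorname{dist}\big((x,\mu),S(p')\big)\le\kappa|p-p'|\qquad\text{for all }p,p'\in W,\ (x,\mu)\in S(p)\cap U.\tag{1.2}$$

Dontchev and Rockafellar [6] characterized (1.2) when the parameters also shift the right-hand side of every constraint. It then forces linear independence of the active gradients (*LICQ*), and hence a unique multiplier. The conic and composite extensions in [9, 11] use the same canonical perturbations.

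For nonunique multipliers, Robinson [17] obtained upper Lipschitz estimates, which allow multipliers to disappear. Under constant rank assumptions, the primal solution is studied in [14, 15], and its tilt stability is characterized in [5, 8]. To our knowledge, (1.2) has not been characterized for general nonlinear programs without the right-hand side perturbations.

Theorem 2.1 gives such a characterization for every family (1.1) and every KKT point. Its condition on the constraints becomes *LICQ* for canonical perturbations. For tilts alone and analytic constraints, it becomes *REF-McCormick* along critical directions (Theorem 3.1).

Section 2 states and proves the characterization. Section 3 compares it with *REF-McCormick*, *LICQ* and *rCRCQ* and gives two counterexamples. Section 4 contains closing comments.

## 2 THE AUBIN PROPERTY OF THE KKT MAP

For a face $F$ of $L$, let $J(F)=\{j\in J:a_j\perp F\}$. Then $E\subset J(F)$ and

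$$\operatorname{span}F=\{d:a_j^\top d=0,\ j\in J(F)\}.$$

Fix $d_F$ in the relative interior $\operatorname{ri}F$, so that $a_j^\top d_F<0$ for $j\notin J(F)$. Fix also a set $B(F)\subset J(F)$ indexing a basis of $\operatorname{span}\{a_j:j\in J(F)\}$. Define

$$\begin{aligned}\Gamma_F&=\{z\in\Gamma:\ c_j(z)=0,\ j\in J(F)\},\\ M_F&=\{z:\ c_j(z)=0,\ j\in B(F)\},\\ R_F&=\{z\in M_F:\ c_j(z)\le0,\ j\notin J(F)\}.\end{aligned}$$

Near $z^*$, the set $M_F$ is a $C^2$ manifold, and $\Gamma_F\subset R_F$. A *slice* of any of these sets is obtained by fixing $u$.

**Definition 2.1.** *A face $F$ is* filled *if $\Gamma_F$ and $R_F$ coincide near $z^*$.*

McCormick arcs provide curves in $\Gamma_F$. A filled face provides the whole piece $R_F$ of the manifold containing those curves. This is a face-by-face analogue of the reductions to the Mangasarian-Fromovitz condition (*MFCQ*) studied in [1].

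A symmetric matrix $H$ is *coherent on $K$* if the restrictions of its quadratic form to the spaces $\operatorname{span}F$, for all faces $F$ of $K$, have determinants of the same nonzero sign. The determinant on $\{0\}$ is $1$. This is Robinson's coherent orientation [18].

**Theorem 2.1.** *Let $\mu^*\in\Delta$ and $H=\nabla^2_{xx}l(z^*,\mu^*)$. The following are equivalent:*

*(a) $S$ has the Aubin property at $\mu^*$;*

*(b) $S$ has the Aubin property at every $\mu\in\Delta$;*

*(c) every face of $K$ is filled and $H$ is coherent on $K$.*

*In this case there is a Lipschitz function $x(u,v)$ such that, for small $(u,v)$, every pair in $S(u,v)$ near $(x^*,\mu^*)$ has first component $x(u,v)$. If $x^*$ is a local minimizer for $(u,v)=(0,0)$, then "coherent on $K$" in (c) may be replaced by "positive definite on $\operatorname{span}K$".*

### 2.1 Preliminaries

We use two published results. Here $\Pi_K$ is the projection onto $K$, $N_K$ is its normal cone, and a $PC^1$ map is a continuous selection of finitely many $C^1$ maps.

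**(T1)** ([6, 18]) The following are equivalent: $H$ is coherent on $K$; the map $w\mapsto H\Pi_Kw+w-\Pi_Kw$ is a homeomorphism of $\mathbb R^n$; the map $S_K(w)=\{d\in K:w-Hd\in N_K(d)\}$ has the Aubin property at $0$ for $0$.

**(T2)** ([16]; see also [14]) Suppose that the Jacobians of the pieces of a $PC^1$ map $\mathbb R^N\to\mathbb R^N$ at a point have determinants of the same nonzero sign, and that its directional derivative there is invertible. Then the map has a Lipschitz local inverse.

For $E\subset T\subset J$, let $F_T$ be the face $\{d\in L:a_j^\top d=0,\ j\in T\}$. We need two polyhedral facts.

**(P1)** If $a_j^\top d=0$ on $T$ and $a_j^\top d\le0$ on $J(F_T)$, then $d\in\operatorname{span}F_T$. Indeed, $d+td_{F_T}\in F_T$ for large $t$.

**(P2)** Some $\theta$ supported on $J(F_T)$ satisfies $G(z^*)\theta=0$ and $\theta_j>0$ on $J(F_T)\setminus T$. Indeed, by (P1) and Farkas' lemma, each $-a_j$ with $j\in J(F_T)$ is a combination of the $a_i$, $i\in J(F_T)$, with coefficients nonnegative outside $T$. Add these relations.

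If $\mu\in\Delta$ and $T=E\cup\operatorname{supp}\mu$, then $F_T=K$. Thus every multiplier is supported on $J(K)$. Call a multiplier *strict* if it is positive on $J(K)\setminus E$. By (P2), $\mu+t\theta$ is strict for small $t>0$, so strict multipliers are dense in $\Delta$.

The constraints defining $R_F$ satisfy *MFCQ* with respect to $x$, with direction $d_F$. This has the following consequences.

**(M1)** There is $\gamma$ such that $|\eta|\le\gamma|G(z)\eta|$ whenever $z$ is near $z^*$, $\eta_j=0$ on $J(F)\setminus B(F)$, and $\eta_j\ge0$ outside $J(F)$.

**(M2)** There are arbitrarily small open neighbourhoods $O$ of $z^*$ such that, for each $u$, the set

$$R^\circ(u)=\{x:(x,u)\in O\cap M_F,\ c_j(x,u)<0\text{ for }j\notin J(F)\}$$

is connected and dense in the slice of $O\cap R_F$.

To see (M2), take as local coordinates $u$, the $c_j$ with $j\in B(F)$, and the projection of $x-x^*$ onto $\operatorname{span}F$. If $J(F)=J$, a product of balls works. Otherwise write the projection as $y+\tau d_F$ with $y\perp d_F$. Each $c_j$ with $j\notin J(F)$ decreases strictly in $\tau$. Take $|\tau|<\varepsilon$, and restrict the other coordinates to balls so small that these $c_j$ are negative on the level $\tau=\varepsilon/2$. Changing $\tau$ joins each point of $R^\circ(u)$ to that level, and increasing $\tau$ slightly proves density.

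The next lemma uses the arc arguments of [2, 7].

**Lemma 2.1.** *If $F$ is filled, each $d\in\operatorname{ri}F$ is the initial velocity of a $C^2$ arc from $x^*$ in the slice $u=0$ of $\Gamma_F$. If $K$ is filled, the form $\nabla^2_{xx}l(z^*,\mu)$ on $\operatorname{span}K$ does not depend on $\mu\in\Delta$, and it is nonnegative on $K$ when $x^*$ is a local minimizer.*

**Proof.** An arc with initial velocity $d$ in the slice of $M_F$ starts in $R_F$, hence in $\Gamma_F$. For $F=K$, we have $l(\cdot,\mu)=f$ along this arc $\alpha$. Since $V(z^*,\mu)=0$,

$$d^\top\nabla^2_{xx}l(z^*,\mu)d=\tfrac{d^2}{dt^2}f(\alpha(t),0)\big|_{t=0}.$$

Both assertions follow, because $\operatorname{ri}K$ is open in $\operatorname{span}K$ and dense in $K$. $\square$

### 2.2 Proof that (a) implies (c)

Assume (1.2) and fix a face $F$ of $K$. Choose $\bar\mu$ supported on $J(F)$, positive on $J(F)\setminus E$, and so close to $\mu^*$ that $(x^*,\bar\mu)\in U$ and $(0,V(z^*,\bar\mu))\in W$. Let $X(u)$ be the slice of $\Gamma_F$.

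*Step 1: linearization.* Let $z=(x,u)\in\Gamma_F$ be near $z^*$, and let $w\in\mathbb R^n$. The pair $(z,\bar\mu)$ is complementary. For small $t>0$, (1.2) therefore gives

$$(x_t,\mu_t)\in S(u,V(z,\bar\mu)+tw)$$

within distance $\kappa t|w|$ of $(x,\bar\mu)$. Since $\mu_t$ is positive on $J(F)\setminus E$, we have $x_t\in X(u)$. Put $H_z=\nabla^2_{xx}l(z,\bar\mu)$. A limit point $(d,\eta)$ of the difference quotients satisfies

$$w=H_zd+G(z)\eta,\qquad |(d,\eta)|\le\kappa|w|.\tag{2.1}$$

Moreover, $d$ is tangent to $X(u)$ at $x$, $\eta$ is supported on $A(z)$, and $\eta_j\ge0$ outside $J(F)$.

*Step 2: points where the active set is locally constant.* Let $z\in\Gamma_F$ be sufficiently near $z^*$, and suppose that all points of $X(u)$ near $x$ have the same active set $A$. We claim that $A=J(F)$ and that $X(u)$ contains a neighbourhood of $x$ in the slice of $M_F$.

Let $D=\{d:\nabla_xc_j(z)^\top d=0,\ j\in A\}$. In (2.1) we have $d\in D$ and $G(z)\eta\in D^\perp$. Projecting onto $D$ shows that the compression of $H_z$ to $D$ is surjective, hence invertible. Consequently $w\in D^\perp$ forces $d=0$ and $w=G(z)\eta$.

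Apply this to $w=-\sum_{j\in A\setminus J(F)}\nabla_xc_j(z)$ and multiply by $d_F$:

$$0=\sum_{j\in J(F)}\eta_j\nabla_xc_j(z)^\top d_F+\sum_{j\in A\setminus J(F)}(1+\eta_j)\nabla_xc_j(z)^\top d_F .$$

The first sum tends to zero as $z\to z^*$, because $\eta$ is bounded. The second, if it has any terms, is bounded above by a negative constant. Hence $A=J(F)$.

The bound $|\eta|\le\kappa|w|$ for $w\in D^\perp$ shows that the matrix with columns $\nabla_xc_j(z)$, $j\in J(F)$, has no singular value in $(0,1/\kappa)$. Near $z^*$ it is at distance less than $1/\kappa$ from a matrix of rank $|B(F)|$, and its columns indexed by $B(F)$ are independent. Its rank is therefore $|B(F)|$, so $D$ is the tangent space at $x$ to the slice of $M_F$.

Suppose that points $y_k\notin X(u)$ of this slice converge to $x$. Let $x_k$ be a point of $X(u)$ nearest to $y_k$. Along a subsequence,

$$\xi_k=\frac{y_k-x_k}{|y_k-x_k|}\to\xi\in D.$$

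Apply Step 1 at $(x_k,u)$ with $w=H_z\xi$. The resulting $(d_k,\eta_k)$ are bounded, and $\xi_k^\top d_k\le0$ because $x_k$ is a nearest point. In the limit we find $d\in D$ with $H_z(\xi-d)\in D^\perp$ and $\xi^\top d\le0$. Invertibility gives $d=\xi$, a contradiction. The claim is proved.

*Step 3: $F$ is filled.* Choose $O$ as in (M2), small enough for Step 2 to apply. For small $u$, the set $S(u,V(z^*,\bar\mu))$ contains a pair within distance $\kappa|u|$ of $(x^*,\bar\mu)$. Thus the slice of $O\cap\Gamma_F$ is nonempty.

A point of this slice whose active set is minimal under inclusion satisfies the hypothesis of Step 2. Hence $X(u)\cap R^\circ(u)\ne\emptyset$. Every point of this intersection also satisfies that hypothesis, so the intersection is open in $R^\circ(u)$. It is closed in $R^\circ(u)$ as well. By (M2), the closed set $X(u)$ contains the whole slice of $O\cap R_F$. So $F$ is filled.

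*Step 4: coherence.* Property (1.2) also holds at multipliers near $\mu^*$. By Lemma 2.1, we may therefore assume that $\mu^*$ is strict.

Let $d\in S_K(w)$, and let $F$ be the face with $d\in\operatorname{ri}F$. Then $w=Hd+G(z^*)\eta$, where $\eta$ is supported on $J(F)$ and is nonnegative outside $J(K)$. With the arc $\alpha$ of Lemma 2.1,

$$(\alpha(t),\mu^*+t\eta)\in S(0,tw+o(t)).$$

For any $w'$, there is thus a pair $(x_t',\mu_t')\in S(0,tw')$ within distance $\kappa t|w-w'|+o(t)$ of this one. Let $(d',\eta')$ be a limit point of $(x_t'-x^*,\mu_t'-\mu^*)/t$. Then $d'\in K$ and $w'=Hd'+G(z^*)\eta'$. Also $\eta_j'\ge0$ outside $J(K)$, and $\eta_j'a_j^\top d'=0$ for all $j$.

Hence $d'\in S_K(w')$ and $|d-d'|\le\kappa|w-w'|$. By (T1), $H$ is coherent on $K$. $\square$

### 2.3 Proof of the remaining assertions

Assume that every face of $K$ is filled. The smallest face has index set $J$, so the implicit function theorem gives a $C^2$ map $\sigma$ with

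$$\sigma(0)=x^*,\qquad c_j(\sigma(u),u)=0\quad\text{for all }j\in J\text{ and small }u.\tag{2.2}$$

Substituting $x+\sigma(u)-x^*$ for $x$ changes none of the assertions of the theorem. In this subsection we therefore assume $c_j(x^*,u)=0$ for all $j$ and all small $u$.

**Lemma 2.2.** *For $z\in\Gamma$ near $z^*$:*

*(i) if $E\subset T\subset A(z)$ and $F_T\subset K$, then $z\in\Gamma_{F_T}$;*

*(ii) if $F$ is a face of $K$ and $z\in\Gamma_F$, then $B(F)$ indexes a basis of $\operatorname{span}\{\nabla_xc_j(z):j\in J(F)\}$.*

**Proof.** (i) Otherwise there are a fixed $T$, with $F=F_T\subset K$, and feasible points $(y_k,u_k)\to z^*$ outside $\Gamma_F$ at which $T$ is active. Let $x_k$ be a point nearest to $y_k$ in the slice of $R_F$ at $u_k$. Then $x_k\to x^*$. We may assume that $A'=A(x_k,u_k)$ is constant and that $(y_k-x_k)/|y_k-x_k|\to\xi$. Since $F$ is filled, $J(F)\subset A'$.

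The KKT conditions for the nearest point, together with (M1), give

$$\xi=\sum_{j\in A'}\beta_ja_j,\qquad \beta_j\ge0\text{ outside }J(F).$$

Comparing $c_j(y_k,u_k)$ with $c_j(x_k,u_k)=0$ gives $a_j^\top\xi\le0$ on $A'$, with equality on $T$. By (P1), equality holds on $J(F)$. Thus $1=\sum\beta_ja_j^\top\xi\le0$, a contradiction.

(ii) For $j\in J(F)$, the function $c_j(\cdot,u)$ vanishes on $R^\circ(u)$, which is open in the slice of $M_F$. There its gradient is a combination of those indexed by $B(F)$. Now use the density in (M2). $\square$

The next lemma is a Hoffman-type bound whose constant is uniform in $z$.

**Lemma 2.3.** *There is $\kappa_0$ with the following property. Let $(z,\nu)$ be complementary and near $(z^*,\mu^*)$, and let $\mu$ be admissible and near $\mu^*$. Then there is $\nu'$ such that $(z,\nu')$ is complementary and*

$$G(z)\nu'=G(z)\nu,\qquad|\nu'-\mu|\le\kappa_0|G(z)(\nu-\mu)|.$$

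**Proof.** Otherwise take counterexamples $(z_k,\nu_k,\mu_k)\to(z^*,\mu^*,\mu^*)$ for the constants $\kappa_0=k$. Replace $\nu_k$ by the point nearest to $\mu_k$ in the polyhedron

$$P_k=\{\nu':(z_k,\nu')\text{ is complementary},\ G(z_k)\nu'=G(z_k)\nu_k\}.$$

Then $t_k=|\nu_k-\mu_k|$ is positive and tends to zero. Along a subsequence, $\delta_k=(\nu_k-\mu_k)/t_k$ converges to a unit vector $\delta$ with $G(z^*)\delta=0$.

Put $T=E\cup\{j\in I:\mu_j^*>0\text{ or }\delta_j>0\}$ and $F=F_T\subset K$. For large $k$, the vector $\nu_k$ is positive on $T\setminus E$, so $z_k\in\Gamma_F$ by Lemma 2.2(i). Every term of

$$\sum_{j\notin J(F)}\delta_ja_j^\top d_F=0$$

is nonnegative, so $\delta$ is supported on $J(F)$.

Take $\theta$ from (P2) and set $\zeta=\varepsilon\theta-\delta/2$. For small $\varepsilon>0$,

$$|\delta+\zeta|<1,\qquad \delta_j+\zeta_j>0\text{ if }\delta_j>0,\qquad\zeta_j>0\text{ on }J(F)\setminus T.$$

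By Lemma 2.2(ii), the columns indexed by $J(F)$ have the same rank at $z_k$ and at $z^*$. Hence there are $\zeta_k\to\zeta$ supported on $J(F)$ with $G(z_k)\zeta_k=0$.

Consider $\nu_k'=\nu_k+t_k\zeta_k=\mu_k+t_k(\delta_k+\zeta_k)$. For large $k$ it is admissible. The first expression shows this when $\mu_j^*>0$ or $j\notin T$, and the second shows it when $\delta_j>0$. Since $J(F)\subset A(z_k)$, we have $\nu_k'\in P_k$. But $|\nu_k'-\mu_k|<t_k$, contrary to the choice of $\nu_k$. $\square$

Now assume (c). We first construct the primal solution, following the normal map method of Pang and Ralph [14] with Lemma 2.2 in place of constant rank.

*Step 1: the projection.* For $z\in\Gamma_K$ near $z^*$, define

$$N(z)=\{G(z)\eta:\ \eta_j=0\text{ outside }A(z),\ \eta_j\ge0\text{ outside }J(K)\}.$$

By Lemma 2.2(ii), we may take $\eta_j=0$ on $J(K)\setminus B(K)$, and then (M1) applies. Thus $N$ has locally closed graph. Taylor's formula for $\sum\eta_jc_j$ also gives a constant $C$ such that

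$$q^\top(x'-x)\le C|q|\,|x'-x|^2\tag{2.3}$$

whenever $(x,u),(x',u)\in\Gamma_K$ are near $z^*$ and $q\in N(x,u)$.

For $(y,u)$ near $z^*$, there is exactly one $x=\Pi(y,u)$ near $x^*$ with $(x,u)\in\Gamma_K$ and $y-x\in N(x,u)$. A point nearest to $y$ in the slice of $R_K$ gives existence. For two solutions, (2.3) gives

$$|x-x'|^2\le C(|y-x|+|y-x'|)\,|x-x'|^2,$$

which proves uniqueness. The closed graph of $N$ then makes $\Pi$ continuous.

Lemma 2.2(i), with $T=A(x,u)$, shows that $A(x,u)=J(F)$ for a face $F$ of $K$. By part (ii), $x$ solves

$$c_j(x,u)=0\quad(j\in B(F)),\qquad y-x=\sum_{j\in B(F)}\beta_j\nabla_xc_j(x,u)$$

with small $\beta$. By the implicit function theorem, this system determines $x$ as a $C^1$ function of $(y,u)$. Its derivative in $y$ at $z^*$ is the orthogonal projector $Q_F$ onto $\operatorname{span}F$. Thus $\Pi$ is $PC^1$.

Let $d=\Pi'(z^*;(w,e))$. Passing to the limit in the definition of $\Pi$, using (M1) and $\nabla_uc_j(z^*)=0$, gives $d\in K$ and $w-d\in N_K(d)$. Hence $d=\Pi_Kw$.

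*Step 2: the primal solution.* Consider the system

$$z\in\Gamma_K,\qquad v-V(z,\mu^*)\in N(z).\tag{2.4}$$

It is unchanged if $\mu^*$ is replaced by another element of $\Delta$, since all multipliers are supported on $J(K)$. Define the $PC^1$ map

$$\Theta(y,u)=\big(V((\Pi(y,u),u),\mu^*)+y-\Pi(y,u),\ u\big).$$

At $z^*$, its pieces have Jacobian determinants $\det(HQ_F+\mathrm{Id}-Q_F)$. These are the determinants of $H$ restricted to the spaces $\operatorname{span}F$. Its directional derivative is

$$(w,e)\mapsto\big(H\Pi_Kw+w-\Pi_Kw+\nabla^2_{xu}l(z^*,\mu^*)e,\ e\big),$$

which is invertible by (T1). By (T2), $\Theta$ has a Lipschitz local inverse.

The substitution $y=x+v-V(z,\mu^*)$ identifies the solutions of (2.4) near $z^*$ with those of $\Theta(y,u)=(v,u)$. Therefore (2.4) has a locally unique solution $x(u,v)$, and this solution is Lipschitz.

If $(x,\mu)\in S(u,v)$ is near $(x^*,\mu^*)$ and $(u,v)$ is small, Lemma 2.2(i) with $T=E\cup\operatorname{supp}\mu^*$ gives $z\in\Gamma_K$. Also $v-V(z,\mu^*)=G(z)(\mu-\mu^*)\in N(z)$. Hence $x=x(u,v)$.

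*Step 3: the multipliers.* Let $\Lambda(u,v)=\{\mu:(x(u,v),\mu)\in S(u,v)\}$. Take a strict multiplier $\mu^\circ$ and put $z=(x(u,v),u)$. By (2.4) and (M1),

$$v-V(z,\mu^\circ)=G(z)\eta,$$

where $\eta$ is as in the definition of $N(z)$ and tends to zero with $(u,v)$. Thus $\mu^\circ+\eta\in\Lambda(u,v)$ for small $(u,v)$. Strict multipliers are dense in $\Delta$, so $\operatorname{dist}(\mu^*,\Lambda(u,v))\to0$.

Let $(u,v)$ and $(u',v')$ be small, and let $(x,\mu)\in S(u,v)$ be near $(x^*,\mu^*)$. Put $z=(x,u)$ and $z'=(x(u',v'),u')$, and choose $\nu\in\Lambda(u',v')$ near $\mu^*$. Lemma 2.3 gives $\nu'\in\Lambda(u',v')$ with

$$|\nu'-\mu|\le\kappa_0|v'-V(z',\mu)|\le\kappa_0\big(|v'-v|+|V(z,\mu)-V(z',\mu)|\big).$$

Since $V$ and $x(\cdot,\cdot)$ are locally Lipschitz, (a) follows. By Lemma 2.1, condition (c) does not depend on the multiplier, so (b) follows too. Clearly (b) implies (a).

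*Step 4: local minimizers.* Positive definiteness on $\operatorname{span}K$ implies coherence. Conversely, assume (c) at a local minimizer. By Lemma 2.1, $H$ is positive semidefinite on the lineality space of $K$. It is nonsingular there, hence positive definite, and so the common sign of the determinants is positive.

Choose a chain of faces from the lineality space to $K$ whose dimensions increase by one. Sylvester's criterion, in a basis adapted to this chain, shows that $H$ is positive definite on $\operatorname{span}K$. Theorem 2.1 is proved. $\square$

Applying the theorem to $f=\frac12|x-x^*|^2-\sum_{j\in J(K)}c_j$ shows that the condition "every face of $K$ is filled" does not depend on the bases $B(F)$. Section 2.2 is related to the result of Behling and Iusem [4] that calmness makes the solution set of a smooth system of equations a manifold.

## 3 RELATIONS

We first compare filled faces with McCormick arcs. Define

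$$\widetilde K=\{\omega\in\mathbb R^{n+s}:\nabla c_j(z^*)^\top\omega=0,\ j\in J(K);\ \nabla c_j(z^*)^\top\omega\le0,\ j\notin J(K)\}.$$

**Theorem 3.1.** *If every face of $K$ is filled, then:*

*(i) for each $e\in\mathbb R^s$ there is $d$ with $\nabla c_j(z^*)^\top(d,e)=0$ for all $j\in J$;*

*(ii) every nonzero $\omega\in\widetilde K$ has a McCormick arc.*

*If the $c_j$ are real analytic near $z^*$, the converse holds.*

**Proof.** Condition (i) is equivalent to the existence of a matrix $Z$ with

$$\nabla c_j(z^*)^\top(d,e)=a_j^\top(d-Ze)\qquad\text{for all }j,d,e.$$

In that case $\widetilde K=\{(d,e):d-Ze\in K\}$, and the tangent space to $M_F$ at $z^*$ is

$$D_F=\{(d,e):d-Ze\in\operatorname{span}F\}.$$

Suppose that all faces of $K$ are filled. Differentiating (2.2) gives (i). Given $\omega=(d,e)\in\widetilde K$, choose $F$ with $d-Ze\in\operatorname{ri}F$. A $C^2$ arc in $M_F$ with initial velocity $\omega$ makes $c_j$ negative for $j\notin J(F)$. It thus starts in $R_F=\Gamma_F$ and is a McCormick arc.

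Conversely, assume (i), (ii) and analyticity, and fix a face $F$ of $K$. The vectors with $d-Ze\in\operatorname{ri}F$ form a nonempty open subset of $D_F$, and all of them are tangent to $\Gamma_F$. Parametrize $M_F$ by an analytic map $\psi$, defined near $0$ in $D_F$, with $\psi(\omega)=z^*+\omega+O(|\omega|^2)$.

Suppose that $c_j\circ\psi$ does not vanish identically near $0$ for some $j\in J(F)$. Let $P$ be its first nonzero homogeneous Taylor term. If $\omega$ is tangent to $\Gamma_F$, then $c_j(\psi(t_k\omega_k))=0$ for some $t_k\downarrow0$ and $\omega_k\to\omega$, so $P(\omega)=0$. Thus $P$ vanishes on an open set, which is impossible. Hence every $c_j$ with $j\in J(F)$ vanishes on $M_F$ near $z^*$, and $F$ is filled. $\square$

For $s=0$, condition (i) is automatic and $\widetilde K=K$. This answers the question of the introduction.

**Corollary 3.1.** *Let $s=0$ and let the constraints be real analytic near a feasible point $x^*$.*

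*1. Suppose that $x^*$ is a local minimizer with multiplier $\mu^*$. Then $S$ has the Aubin property at $\mu^*$ if and only if every nonzero critical direction has a McCormick arc and $\nabla^2_{xx}l(x^*,\mu^*)$ is positive definite on $\operatorname{span}K$.*

*2. The following are equivalent:*

- *(a) REF-McCormick holds at $x^*$;*
- *(b) for every $C^2$ objective that has a multiplier at $x^*$ with Lagrangian Hessian positive definite on $\operatorname{span}K$, the map $S$ has the Aubin property at all multipliers;*
- *(c) for $f=\frac12|x-x^*|^2$, the map $S$ has the Aubin property at $\mu=0$.*

*3. If REF-McCormick holds at $x^*$, it holds at all nearby feasible points.*

**Proof.** Part 1 and the implication (a)$\Rightarrow$(b) combine Theorems 2.1 and 3.1. For the objective in (c) we have $K=L$ and $H=\mathrm{Id}$, which gives (b)$\Rightarrow$(c)$\Rightarrow$(a).

For part 3, use this objective and take a nearby feasible point $y$. Then $(y,0)\in S(y-x^*)$, and the Aubin property holds at this point of the graph. The tilted objective is $\frac12|x-y|^2$ plus a constant, so (c) holds at $y$. $\square$

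Positive definiteness on $\operatorname{span}K$ is the usual strong second-order sufficient condition when the multiplier is strict. In the analytic setting, a failure of the arcs under this condition destroys even continuity.

**Theorem 3.2.** *Let $s=0$, let the constraints be real analytic near $x^*$, and let $\nabla^2_{xx}l(x^*,\mu^*)$ be positive definite on $\operatorname{span}K$ for some $\mu^*\in\Delta$. Suppose that every point $(\bar v,\bar x,\bar\mu)$ of the graph of $S$ near $(0,x^*,\mu^*)$ satisfies*

$$\operatorname{dist}((\bar x,\bar\mu),S(v))\to0\quad\text{as }v\to\bar v.$$

*Then $S$ has the Aubin property at $\mu^*$.*

**Proof.** Fix a face $F$ of $K$ and $d\in\operatorname{ri}F$. Choose $\bar\mu$ near $\mu^*$, supported on $J(F)$ and positive on $J(F)\setminus E$. Then $\bar H=\nabla^2_{xx}l(x^*,\bar\mu)$ is positive definite on $\operatorname{span}F$.

By hypothesis there are $(x_t,\mu_t)\in S(V(x^*,\bar\mu)+t\bar Hd)$ converging to $(x^*,\bar\mu)$ as $t\downarrow0$. For small $t$ we have $x_t\in\Gamma_F$. With $y_t=x_t-x^*$ and $\rho_t=|y_t|+t$, stationarity gives

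$$\bar H(y_t-td)+\sum_j(\mu_t-\bar\mu)_ja_j=o(\rho_t).\tag{3.1}$$

Every index with $(\mu_t-\bar\mu)_j\ne0$ is active at $x_t$, and active indices satisfy $a_j^\top y_t=O(|y_t|^2)$. Moreover, $(\mu_t-\bar\mu)_ja_j^\top d\le0$ for all $j$. Multiplying (3.1) by $y_t-td$ therefore gives

$$(y_t-td)^\top\bar H(y_t-td)\le o(\rho_t^2).$$

Every limit point of $(y_t-td)/\rho_t$ lies in $\operatorname{span}F$, so it is zero. Hence $y_t=td+o(t)$, and $d$ is tangent to $\Gamma_F$. Only this tangency was used to prove the converse in Theorem 3.1. Thus $F$ is filled, and Theorem 2.1 applies. $\square$

For $C^2$ data, the classical conditions fit in as follows.

- *LICQ* makes every face filled, because $B(F)=J(F)$. If $u$ includes independent shifts of all right-hand sides, then Theorem 3.1(i) is *LICQ*. In that case Theorem 2.1 reduces to the criterion in [6].
- For $s=0$, *rCRCQ* as defined in [13] keeps the rank of $\{\nabla c_j\}_{j\in J(F)}$ constant on a full neighbourhood of $x^*$. These $c_j$ are then locally constant on $M_F$, so every face is filled.

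**Counterexample 1.** *The Aubin property does not imply rCRCQ, and no fixed number of derivatives of the data at $x^*$ determines it.*

In $\mathbb R^4$, take $s=0$, $x^*=0$, $f=x_3+\frac12|x|^2$, an integer $k\ge2$, and the inequality constraints

$$c_1=x_1-x_3,\quad c_2=-x_1-x_3,\quad c_3=x_2-x_3,\quad c_4=-(1+x_4)x_2-x_3+\varepsilon x_4^k.$$

Here *MFCQ* holds, and

$$\Delta=\{\tfrac12(\tau,\tau,1-\tau,1-\tau):0\le\tau\le1\}.$$

The cone $K$ is the $x_4$-axis and has no other face. For $\tau=1$ we have $H=\mathrm{Id}$. With $B(K)=\{1,2,3\}$, the manifold $M_K$ is also the $x_4$-axis, and on it $c_4=\varepsilon x_4^k$.

Thus the Aubin property holds if and only if $\varepsilon=0$, however large $k$ is. For $\varepsilon=0$, the four gradients have rank three at the origin and rank four where $x_2\ne0$, so *rCRCQ* fails.

**Counterexample 2.** *For $C^\infty$ constraints, REF-McCormick at every feasible point does not imply the Aubin property, even for $s=0$ and $f=\frac12|x-x^*|^2$.*

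Let $g$ be a continuous map from the circle $S^1$ onto the unit sphere of $\mathbb R^5$, that is, a Peano curve. Choose smooth maps $g_k:S^1\to\mathbb R^5$, $k\ge1$, with $|g_k-g|\le4^{-k}$.

On $2^{-k-1}\le t\le2^{-k}$, let $q(t,\cdot)$ interpolate from $g_{k+1}$ to $g_k$ by a rescaled smooth step function that is constant near the endpoints. Put $q=g_1$ for $t\ge1/2$. Then $3/4\le|q|\le5/4$, and $q-g=O(t^2)$ and $\partial_tq=O(t)$ as $t\downarrow0$.

The map $(t,\vartheta)\mapsto tq(t,\vartheta)$ is a proper map from a surface into $\mathbb R^5\setminus\{0\}$. By Whitney's theorem, smooth embeddings are dense among such maps in the strong $C^1$ topology [10, Chapter 2]. So there is a smooth embedding $\Phi$ with

$$|\Phi-tq|\le t/4,\qquad|\partial_t\Phi-\partial_t(tq)|\le t^2.$$

Its image $Y$ is a surface that is closed in $\mathbb R^5\setminus\{0\}$. Since $\partial_t\Phi=g(\vartheta)+O(t^2)$, each arc $\Phi(\cdot,\vartheta)$ extends twice differentiably to $t=0$, with value $0$ and velocity $g(\vartheta)$. After rescaling time, these arcs realize every nonzero direction of $\mathbb R^5$.

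Let $\pi$ be the normal projection onto $Y$ from a tubular neighbourhood. Let $\chi$ be a smooth cutoff on $\mathbb R^5\setminus\{0\}$, supported in that neighbourhood and equal to $1$ near $Y$. Take the six equality constraints

$$c(x)=\rho(x)\big(\chi(x)(x-\pi(x)),\ 1-\chi(x)\big),\qquad c(0)=0.$$

Here $\rho>0$ is smooth away from $0$ and decays so fast that $c$ is $C^\infty$ with all derivatives zero at $0$. Such a $\rho$ is obtained by giving sufficiently small weights to a partition of unity on dyadic shells.

The feasible set is $Y\cup\{0\}$. On $Y$, the kernel of the Jacobian of $c$ is the tangent plane, so *REF-McCormick* holds there. At $x^*=0$ it holds by construction. However, for $f=\frac12|x|^2$ we have $K=R_K=\mathbb R^5$, while the feasible set has measure zero. So $K$ is not filled, and the Aubin property fails.

## 4 FINAL REMARKS

For every $C^2$ family (1.1), the Aubin property of the KKT map holds either at all multipliers of $x^*$ or at none. It holds exactly when the faces of the critical cone are filled and the Lagrangian Hessian is coherent on that cone.

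For analytic constraints under tilts alone, *REF-McCormick* has the role that *LICQ* has under canonical perturbations. Counterexample 1 shows that no condition on finitely many derivatives at $x^*$ could take its place. Counterexample 2 shows that $C^\infty$ constraints require filled faces rather than individual arcs.

The necessity proof uses arbitrary tilts to move among complementary pairs. Families that do not contain all tilts are not covered.
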